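# Near-Optimal Algorithms for Fully Dynamic Metric Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-cost bipartite matching between changing sets of requests and servers in an arbitrary metric space. Seth, Garg, Bhore, Raghvendra and Das (2026) maintain an $O(1/\delta^{0.631})$-approximation in $\widetilde O(n^{1+\delta})$ amortized time, provided that the servers are fixed and requests are only inserted. We give a deterministic algorithm that maintains a $(1+\varepsilon)$-approximation under insertions and deletions on both sides. For every fixed $\varepsilon>0$, its worst-case update time is $\widetilde O(n)$, independent of the aspect ratio. The two sides may have different sizes. This update time is optimal up to polylogarithmic factors, even for insertions alone and any finite approximation ratio.

The main ingredient is a sparsification lemma. From a good matching that is $k$ updates old, we construct a graph with $\widetilde O(nk)$ edges that nearly preserves the current optimum.

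## 1 Introduction

A dispatch system must keep its requests assigned to nearby vehicles while its input changes. Requests are placed and cancelled, and vehicles enter service, leave it and move. Travel costs often form a metric with no useful low-dimensional structure. The same problem arises in data analysis. The 1-Wasserstein distance between two samples of equal size is a normalized minimum matching cost, and tracking it over a sliding window requires both insertions and deletions.

In a general metric on $n$ points, recomputing the matching takes $\Omega(n^2)$ time. Seth et al. (2026) showed how to avoid this cost when the servers are fixed and requests only arrive. Their deterministic algorithm has ratio $O(1/\delta^{\log_3 2})$ and amortized update time $O(n^{1+\delta}\log^2(1/\delta)\log(n\Delta))$, where $\Delta$ is the aspect ratio. The ratio grows without bound as the exponent approaches one, and deletions are not supported. We therefore ask:

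> *Can a nearly optimal matching be maintained in near-linear time per update, in every metric, when points on both sides come and go?*

**Problem 1 (Fully Dynamic Metric Bipartite Matching).** *A set $R$ of requests and a set $S$ of servers lie in a metric space $(\mathcal X,d)$. Both start empty, and $|R|+|S|\le n$ at all times. An update inserts or deletes one request or one server. After each update, the algorithm must output a matching of cardinality $\min\{|R|,|S|\}$ whose total length is close to the minimum possible.*

### 1.1 Our Contributions

We answer the question affirmatively. Throughout, $\widetilde O$ hides factors polylogarithmic in $n$ only.

**Theorem 1.** *For every $0<\varepsilon\le1$, a deterministic algorithm maintains a $(1+\varepsilon)$-approximate solution to Problem 1 with worst-case update time*
$$\min\left\{\widetilde O(n\,\varepsilon^{-7}),\ n^{1+o(1)}\varepsilon^{-3}\right\}.$$

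The incremental problem is the special case in which the servers are inserted first and nothing is deleted. For fixed $\varepsilon$ and $\delta$, the two results compare as follows.

| | Seth et al. (2026) | Theorem 1 |
|---|---|---|
| Ratio | $O(1/\delta^{0.631})$ | $1+\varepsilon$ |
| Update time | $O(n^{1+\delta}\log(n\Delta))$ | $\widetilde O(n)$ |
| Type of bound | amortized | worst-case |
| Requests | insertions | insertions and deletions |
| Servers | fixed | insertions and deletions |

Section 4 shows that $\Omega(n)$ time per update is necessary. It also shows that, under the OMv conjecture, some polynomial dependence on $1/\varepsilon$ is necessary. Our result is theoretical: the logarithmic factors are large, and we have not implemented the algorithm. An update may change many edges of the matching.

### 1.2 Related Work

The algorithm of Seth et al. (2026), which builds on the static algorithm of Agarwal & Sharathkumar (2014), is the closest earlier work. For static instances with $|R|=|S|$, approximation schemes for transshipment give ratio $1+\varepsilon$ in near-quadratic time (Becker et al., 2021; Rozhoň et al., 2022; Fox, 2024). Exact minimum-cost flow can be computed deterministically in almost-linear time (van den Brand et al., 2023). We use static solvers of both kinds as black boxes.

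In low-dimensional Euclidean space, Goranci et al. (2025) maintain an $O(1/\delta)$-approximation for balanced, fully dynamic instances in sublinear time. In general metrics, Gupta et al. (2020) handle arrivals and departures with a randomized $O(\log n)$ ratio; their goal is to limit reassignments.

For arbitrary costs, approximate minimum-cost flow can be maintained in almost-linear total time under edge insertions (Chen et al., 2024), and its value can be maintained under edge deletions (van den Brand et al., 2024). These results need the optimum to move in one direction, whereas ours can rise and fall arbitrarily. We know of no earlier $(1+\varepsilon)$-approximation for Problem 1 with truly subquadratic update time.

### 1.3 Overview of Techniques

We keep $O(\log n)$ partial matchings. The one at level $i$ falls about $3\cdot2^i$ edges short of maximum cardinality. It is rebuilt every $2^i$ updates from an older matching at level $i+1$. The shortfalls are chosen so that the optimum of the older problem is at most the optimum of the newer one. Inherited errors therefore stay small even when the true optimum suddenly drops. Rebuilding runs in the background, in the manner of Overmars & van Leeuwen (1981).

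**Our Sparsifier.** A rebuild with $k\approx2^i$ must finish in about $nk$ time, so it can read only a small part of the metric. The old matching and a new optimum differ in $O(k)$ relevant alternating paths. We preserve these paths using two observations.

First, we compare against the optimum for the slightly concave cost $d^{1-\gamma}$. Concavity favors merging consecutive edges of an alternating path. A long edge that has not been merged must therefore start near a substantial part of the old matching's cost. It follows that few *portals* suffice to serve all long edges, and each portal can afford to read many of its nearest neighbors.

Second, if a portal's list does not reach the far end of an edge, then the edge starts in a ball with many points. Few such balls are disjoint. After shortcutting, each path has few edges of this kind, and a crude spanner can route them. This packing argument is inspired by the treatment of high-degree vertices in decremental shortest paths by Bernstein & Chechik (2016).

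Shortcutting removes alternating cycles, which may have negative net cost. We charge all of them together to the error of the old matching. That error is then inherited with coefficient one and does not multiply from level to level.

## 2 Preliminaries

We use the real RAM model, and the distance between two current points is available in constant time. Different points may share a location, and a reinserted point counts as new. Assume $n\ge4$. We may also assume $\varepsilon\ge1/n$, since otherwise we can run the $O(n^3)$-time Hungarian algorithm after each update. Set
$$L=\lceil\log_2n\rceil+1,\qquad \beta=3L^3,\qquad \eta=\frac{\varepsilon}{1000L^2},\qquad \gamma=\frac{\eta}{2L}.$$

For a point set $P=R\cup S$, let $\nu(P)=\min\{|R|,|S|\}$. A *$q$-matching* consists of $q$ disjoint request–server pairs. We write $w(M)$ for the cost of a matching $M$, $V(M)$ for the set of its endpoints, and $\mathrm{opt}(P,q)$ for the least cost of a $q$-matching in $P$. If $V(M)\subseteq Q$, the *excess* of $M$ in $Q$ is
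$$\mathrm{ex}(M,Q)=w(M)-\mathrm{opt}(Q,|M|).$$
For a weighted undirected graph $H$ whose vertex set contains $P$, we define $w_H(M)$ and $\mathrm{opt}_H(q)$ in the same way, using the shortest-path distance $d_H$.

**Hub Labelings.** A *hub labeling* of $P$ gives each $v\in P$ a set $\mathcal L(v)\subseteq\mathcal X$ of hubs, stored with their distances from $v$. Every pair $u,v\in P$, including $u=v$, must satisfy
$$\max\{d(u,z),d(v,z)\}\le L\,d(u,v)\quad\text{for some }z\in\mathcal L(u)\cap\mathcal L(v).\tag{1}$$
Hubs may be points that have been deleted. The *hub graph* $G$ joins each point to its hubs by edges of their true length. Thus $d\le d_G\le2Ld$ on $P$.

We use two subroutines, both proved in Appendix A.1. The first is a version of the distance oracle of Thorup & Zwick (2005), as derandomized by Roditty et al. (2005).

**Lemma 1.** *Given $A\subseteq P$, in $\widetilde O(n(|A|+1))$ deterministic time we can give each point of $P$ at most $3L^2$ hubs so that (1) holds for all $u\in A$ and $v\in P$.*

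**Lemma 2.** *Let $H$ be a connected undirected graph containing $P$, with $m\le n^{O(1)}$ edges of nonnegative length. Let $q\le\nu(P)$ and $n^{-O(1)}\le\xi\le1$. A $q$-matching $K$ with $w_H(K)\le(1+\xi)\,\mathrm{opt}_H(q)$ can be found deterministically in time $m\cdot\min\{\widetilde O(\xi^{-4}),n^{o(1)}\}$.*

**Levels.** Let $P_t$ be the point set after update $t$, with $P_t=\emptyset$ for $t\le0$. For each level $0\le i\le L-1$ and each multiple $t$ of $2^i$, the algorithm computes a *record* $(M_{i,t},\mathcal L_{i,t})$. Define
$$q_{i,t}=\max\{0,\ \nu(P_t)-3(2^i-1)\},\qquad \alpha_i=\frac{\varepsilon(L-1-i)}{L}.$$
Every record satisfies two invariants.

**(I1)** $M_{i,t}$ is a $q_{i,t}$-matching in $P_t$ of cost at most $(1+\alpha_i)\,\mathrm{opt}(P_t,q_{i,t})$.

**(I2)** $\mathcal L_{i,t}$ is a hub labeling of $P_t$ with at most $3L^2(L-i)\le\beta$ hubs per point.

## 3 Fully Dynamic Matching Algorithm

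**Initialization.** Records with $t\le0$ are empty. Each point keeps all current points in a balanced search tree, sorted by distance from it. The trees are made persistent by path copying, so a computation begun at time $t$ can continue to read the lists of $P_t$.

**Update.** At update $t$, we first modify the sorted lists. For every level $i$ such that $2^i$ divides $t$, we start BUILD-RECORD$(i,t)$ and spread its work evenly over updates $t,\dots,t+2^i-1$. The level-$0$ call finishes within update $t$, and we output $M_{0,t}$.

**Build-Record$(i,t)$.** Write $P=P_t$ and $q=q_{i,t}$. If $i=L-1$, then $q=0$, and we return the empty matching together with the labeling from Lemma 1 for $A=P$.

Otherwise, let $t^-$ be the largest multiple of $2^{i+1}$ that is at most $t-2^{i+1}$. The record at level $i+1$ and time $t^-$ is already complete, and $t-t^-\le3\cdot2^i$. Call it the *parent*, denote it by $(M^-,\mathcal L^-)$, and put $P^-=P_{t^-}$ and $k=9\cdot2^i$.

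1. Apply Lemma 1 with $A=P\setminus P^-$. For each $v\in P\cap P^-$, add the hubs $\mathcal L^-(v)$. The result is $\mathcal L=\mathcal L_{i,t}$. If $q=0$, return it with the empty matching.
2. Let $M$ consist of the edges of $M^-$ with both endpoints in $P$.
3. Obtain a number $\omega>0$ satisfying
$$w(M)+\mathrm{opt}(P,q)\ \le\ \omega\ \le\ 4L\,\big(w(M)+\mathrm{opt}(P,q)\big).\tag{2}$$
We assume for now that $\omega$ is given. Section 3.2 removes this assumption.
4. Compute a graph $H$ by SPARSIFY. Apply Lemma 2 to $H$ with $\xi=\eta$, and take the resulting $q$-matching as $M_{i,t}$.

**Sparsify.** Write $P=R\cup S$, exchanging the names of the two sides if necessary so that $|R|\le|S|$. Give each request a *mass*
$$\mu(r)=\begin{cases}d(r,s)+\omega/n&\text{if }(r,s)\in M,\\ \infty&\text{if }r\notin V(M).\end{cases}$$
Servers have mass zero. Let $J=\lceil\log_2(2n/\gamma)\rceil$, and for $0\le j\le J$ set
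$$\ell_j=\frac{2^j\gamma\omega}{n},\qquad \rho_j=\gamma\ell_j,\qquad \tau_j=kJ2^j.$$
Start with $H$ equal to the hub graph of $\mathcal L$. For each $1\le j\le J$ and each hub $z$:

- Form the cluster $C_j(z)=\{r\in R: z\in\mathcal L(r),\ d(r,z)\le L\rho_j\}$.
- If $\mu(C_j(z))\ge\gamma\rho_j/(4\beta)$, choose one of its members as a *portal of scale $j$*. Join this portal to its $\tau_j$ nearest points in $P$, or to all of $P$ if $|P|<\tau_j$.

Every edge has its true length, so $d\le d_H\le2Ld$ on $P$.

### 3.1 Analysis

**Cost.** The first lemma describes what a record inherits from its parent. The second is our sparsification lemma. Both are proved in Appendix A.2.

**Lemma 3.** *Suppose that the parent satisfies (I1). There is a set $Q$ with $V(M)\subseteq Q\subseteq P$ such that:*

1. *$|P\setminus Q|\le k$, and both $|M|$ and $q$ are at least $\nu(P)-k$;*
2. *$\mathrm{ex}(M,Q)\le\mathrm{ex}(M^-,P^-)$;*
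3. *$\mathrm{opt}(P^-,|M^-|)\le\mathrm{opt}(P,q)$.*

**Lemma 4.** *Suppose that $V(M)\subseteq Q\subseteq P$, that (2) and part 1 of Lemma 3 hold, and that $\mathcal L$ is a hub labeling with at most $\beta$ hubs per point. Then*
$$\mathrm{opt}_H(q)\le\mathrm{opt}(P,q)+\mathrm{ex}(M,Q)+70\eta\omega,$$
*where $H$ is the output of SPARSIFY together with the edges of $M$.*

From here on, including in step 4 of BUILD-RECORD, $H$ always includes the edges of $M$ with their true lengths.

**Lemma 5.** *Every record satisfies (I1) and (I2).*

***Proof.*** We use downward induction on the level. Top-level records and records with $t\le0$ satisfy both invariants.

For (I2), a pair of points in $P\cap P^-$ is served by the parent's hubs, and every other pair is served by the new hubs. Each point gains at most $3L^2$ hubs.

For (I1), write $\mathrm{OPT}=\mathrm{opt}(P,q)$. Lemma 3 and the parent's invariant give $\mathrm{ex}(M,Q)\le\alpha_{i+1}\mathrm{OPT}$ and $w(M)\le2\,\mathrm{OPT}$. Hence $\omega\le12L\cdot\mathrm{OPT}$. By Lemmas 2 and 4,
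$$w(M_{i,t})\le w_H(M_{i,t})\le(1+\eta)(1+\alpha_{i+1}+840L\eta)\,\mathrm{OPT}.$$
The second factor is at most $3$, and $840L\eta+3\eta\le\varepsilon/L$. The cost is therefore at most $(1+\alpha_i)\,\mathrm{OPT}$. □

**Update Time.** As the scale doubles, each portal reads twice as many neighbors, but the finite mass supports only half as many portals. Appendix A.3 turns this into the following bound.

**Lemma 6.** *The graph $H$ has $\widetilde O(nk\varepsilon^{-3})$ edges and is constructed in $\widetilde O(nk\varepsilon^{-3})$ time.*

### 3.2 Removing the Assumption on $\omega$

Apply Lemma 2 with $\xi=1$ to the hub graph, which has $\widetilde O(n)$ edges. In $\widetilde O(n)$ time we obtain a $q$-matching $K_0$ with
$$\mathrm{opt}(P,q)\le w(K_0)\le4L\cdot\mathrm{opt}(P,q).$$
Then $\omega=w(M)+w(K_0)$ satisfies (2). If $\omega=0$, the matching $K_0$ is optimal and we use it directly.

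***Proof of Theorem 1.*** Since $q_{0,t}=\nu(P_t)$ and $\alpha_0\le\varepsilon$, Lemma 5 gives the approximation ratio.

Let $U$ be the update time claimed in the theorem. By Lemmas 1, 2 and 6, a call at level $i$ takes $O(2^iU)$ time. It is spread over $2^i$ updates, and each level has at most one call in progress. The sorted lists take $O(n\log n)$ worst-case time per update. Each update therefore takes $O(LU)$ time, and both bounds absorb the factor $L$. □

## 4 Lower Bounds

Two standard arguments show how little room remains. Part 1 is a form of the quadratic query bound for static metric matching (Bădoiu et al., 2005). Part 2 adapts a reduction of Henzinger et al. (2015).

**Proposition 1.**

1. *Any finite approximation ratio requires $\Omega(n)$ amortized distance queries per update. This holds even with fixed servers, no deletions, and randomized algorithms with success probability $1/2$.*
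2. *Under the OMv conjecture, there is no constant $c>0$ for which Problem 1 admits ratio $1+\varepsilon$ with update time $n^{1+o(1)}\varepsilon^{-(1-c)}$ for all $\varepsilon$.*

***Proof.*** For part 1, take $h=\lfloor n/2\rfloor$ servers at mutual distance $1$, and place $h$ requests on them according to a random permutation. The optimum is zero, so the algorithm must identify the permutation. Only request–server queries are informative, and at most $h$ distinct ones return zero. A decision tree of depth at most $T$, where $T\ge h$, therefore has at most $(eT/h)^h$ leaves. It needs $h!/2$ leaves, so $T=\Omega(h^2)$.

For part 2, the conjecture implies that, for an $h\times h$ Boolean matrix $D$, answering $h$ online queries $u^\top Dv$ takes $h^{3-o(1)}$ time (Henzinger et al., 2015). Create servers $a_i,b_i$ and requests $a_i',b_i'$ for $1\le i\le h$. Put distance $1$ on the pairs $(a_i',a_i)$ and $(b_i',b_i)$, and on $(a_i',b_j)$ when $D_{ij}=1$.

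For a query, temporarily insert a request at distance $1$ from each $a_i$ with $u_i=1$, and a server at distance $1$ from each $b_j'$ with $v_j=1$. All other distances are $2$, so this is a metric. The optimum is $2h+1$ exactly when $u^\top Dv=1$. With $n=4h+2$ and $\varepsilon=1/n$, the algorithm decides this. The reduction uses $O(h)$ updates, giving total time $h^{3-c+o(1)}$. □

## Appendix

## A Details of Algorithm and Analysis

### A.1 Subroutines

***Proof of Lemma 1.*** Set $A_0=A$. For $v\in P$, let $T_i(v)$ consist of the $3L$ points of $A_i$ nearest to $v$. If $|A_i|\le3L$, take $T_i(v)=A_i$ and stop.

Otherwise, choose $A_{i+1}\subseteq A_i$ by $\lfloor|A_i|/2\rfloor\ge|A_i|/3$ greedy steps. Each step takes a point lying in the largest number of sets $T_i(v)$ not yet hit. It hits at least a $3L/|A_i|$ fraction of them, so at most $ne^{-L}<1$ sets remain at the end. Thus $A_{i+1}$ meets every $T_i(v)$.

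There are at most $L$ rounds, and round $i$ takes $\widetilde O(n(|A_i|+1))$ time. Give $v$ the hubs $\bigcup_iT_i(v)$.

Fix $u\in A$ and $v\in P$, and let $x=d(u,v)$. Suppose that one of these two points is within distance $ix$ of $A_i$. This holds for $i=0$. The list $T_i$ of that point then contains some $z$ at distance at most $ix$ from it, and $z$ is within $(i+1)x$ of the other point.

If $z$ is also in the other point's list, then (1) holds because $i+1\le L$. If not, that entire list lies within distance $(i+1)x$ of the other point and meets $A_{i+1}$, so the supposition holds for $i+1$. In the last round both lists equal $A_i$, so a common hub is eventually found. □

For Lemma 2, define a *$q$-flow* to be a flow in which each request supplies at most one unit, each server absorbs at most one unit, the total supply is $q$, and flow is conserved elsewhere. Edges have no capacities. We use four known results, all deterministic.

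**(F1)** Minimum-cost flow on $m$ edges with polynomially bounded integer data can be solved exactly in $m^{1+o(1)}$ time (van den Brand et al., 2023). In general, the dependence on the size of the integers is polylogarithmic.

**(F2)** Consider a connected undirected graph with polynomially bounded positive integer lengths, and a real supply vector $b$ summing to zero. In $\widetilde O(m\zeta^{-2})$ time one can find a flow $f$ routing $b$ and a 1-Lipschitz potential $\phi$ with $\mathrm{cost}(f)\le(1+\zeta)\langle\phi,b\rangle$ (Rozhoň et al., 2022, Theorem 1.1 and Definition 2.2).

**(F3)** A fractional circulation can be rounded up or down on every edge, without increasing its cost, in $\widetilde O(m)$ time (Kang & Payor, 2015). Flow cycles can be removed in the same time (Sleator & Tarjan, 1983).

**(F4)** Consider online linear optimization over $\{y\in[0,1]^h:\sum_vy_v=\kappa\}$, with integers $\kappa\le h\le n$ and loss vectors in $[-\lambda,\lambda]^h$. The fractional iterates of capped Hedge take $\widetilde O(h)$ time per round. After $O(\zeta^{-2}\log n)$ rounds, their average regret is at most $\zeta\kappa\lambda/2$ (Warmuth & Kuzmin, 2008).

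Any $q$-flow can be turned into a $q$-matching in $\widetilde O(m)$ time. Add a source, a sink and a return arc carrying $q$ units, and round by (F3). Remove the added arcs and make the flow acyclic. Now sweep the vertices in topological order, moving one token from each supplying request along the flow. Sets of tokens are stored in balanced trees, with one split and one join per edge. The tokens define a $q$-matching, and their paths have total length at most the cost of the original flow. We can also list the tokens that visit one specified vertex.

***Proof of Lemma 2.*** *Reduction to integer lengths.* Let $\theta\ge0$ be the least threshold at which the edges of length at most $\theta$ connect $q$ disjoint request–server pairs. Kruskal's algorithm finds $\theta$ by counting requests and servers in each component. If $\theta=0$, these pairs have cost zero and we return them. Otherwise,
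$$\theta\le\mathrm{opt}_H(q)\le nm\theta.$$

Truncate all lengths at $3nm\theta$, and round them up to positive multiples of $\xi\theta/(3nm)$. The optimum grows by a factor of at most $1+\xi/3$. A $(1+\xi/3)$-approximation for the new lengths has new cost at most $(1+\xi)\,\mathrm{opt}_H(q)\le2nm\theta$. It therefore uses no truncated edge, and its original cost is no larger.

After scaling, it suffices to achieve ratio $1+\xi/3$ for integer lengths in $[1,n^{O(1)}]$. By (F1) and the conversion above, this takes $m\cdot n^{o(1)}$ time. It remains to prove the other bound.

*Doubling a penalty.* Fact (F2) needs prescribed supplies, while we must also decide which points to match. We do so in stages. Write $\mathrm{OPT}=\mathrm{opt}_H(q)$. For a matching $K$ with $|K|\le q$, define
$$\Phi_\lambda(K)=w_H(K)+\lambda(q-|K|),$$
and let $\Phi^*_\lambda\le\mathrm{OPT}$ be the minimum of $\Phi_\lambda$. Choose an integer $\Lambda=O(\log n)$ with $2^\Lambda>2\,\mathrm{OPT}$, and set $\zeta=\xi/(18\Lambda)$.

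At stage $a\le\Lambda$ we have $\lambda=2^a$ and a matching $K$ with
$$\Phi_\lambda(K)\le\Phi^*_\lambda+E,\qquad E=6a\zeta\,\mathrm{OPT}\le\tfrac{\xi}{3}\mathrm{OPT}.\tag{3}$$
The empty matching works at stage $0$, since every pair costs at least $1$. Let $\kappa=q-|K|$. If $\kappa=0$, we are done. By (3), $\kappa\lambda\le2\,\mathrm{OPT}$, so this happens by stage $\Lambda$.

Suppose that $\kappa>0$. We claim that some matching $K'$ with $|K'|\le q$ and $V(K')\supseteq V(K)$ satisfies
$$\Phi_{2\lambda}(K')\le\Phi^*_{2\lambda}+E.\tag{4}$$
Let $K^*$ minimize $\Phi_{2\lambda}$. If $|K^*|\le|K|$, take $K'=K$, since
$$\Phi_{2\lambda}(K)-\Phi_{2\lambda}(K^*)\le\Phi_\lambda(K)-\Phi_\lambda(K^*)\le E.$$
Otherwise, choose $|K^*|-|K|$ components of $K\oplus K^*$ that are augmenting paths for $K$. Switching them turns $K$ into $K'$ and $K^*$ into $K''$, where $|K'|=|K^*|$ and $|K''|=|K|$. By (3),
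$$w_H(K')-w_H(K^*)=w_H(K)-w_H(K'')\le E.$$
This proves (4).

*Performing one stage.* As in Rozhoň et al. (2022), we cap distances by adding a vertex $o$, joined to every vertex by an edge of length $\lambda$. Let
$$\mathcal Y=\Big\{y\in[0,1]^P:\ y=1\text{ on }V(K),\ \sum_{r\in R}y_r=\sum_{s\in S}y_s=q\Big\}.$$
Let $b(y)$ equal $y$ on requests, $-y$ on servers and $0$ elsewhere. Complete $K'$ to $q$ pairs arbitrarily, and route the added pairs through $o$. This gives $y^*\in\mathcal Y$ such that $b(y^*)$ can be routed at cost at most $\Phi^*_{2\lambda}+E$.

The set $\mathcal Y$ is a product of two sets of the form in (F4), one for the free requests and one for the free servers. Run (F4) on both. In round $c$, apply (F2) to $b(y_c)$ to obtain $(f_c,\phi_c)$. Shift $\phi_c$ so that $\phi_c(o)=0$, which gives $|\phi_c|\le\lambda$. Use $y\mapsto\langle\phi_c,b(y)\rangle$ as the loss.

By weak duality, the loss of $y^*$ is at most $\Phi^*_{2\lambda}+E$ in every round. After $O(\zeta^{-2}\log n)$ rounds, the cheapest $f_c$ therefore costs at most
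$$(1+\zeta)(\Phi^*_{2\lambda}+E+\zeta\kappa\lambda)\le\Phi^*_{2\lambda}+E+6\zeta\,\mathrm{OPT}.$$
Convert this $q$-flow to a matching, and discard the pairs whose tokens visit $o$. Each discarded path has length at least $2\lambda$, so the remaining matching satisfies (3) at stage $a+1$.

There are $O(\log n)$ stages, each taking $\widetilde O(m\zeta^{-4})$ time. □

### A.2 Cost Analysis

***Proof of Lemma 3.*** Let $a=|P\setminus P^-|$ and $b=|P^-\setminus P|$. Then
$$a+b\le3\cdot2^i,\qquad \nu(P^-)-b\le\nu(P)\le\nu(P^-)+a.$$
Let $F=M^-\setminus M$ and $Q=(P\cap P^-)\setminus V(F)$.

Every edge of $F$ has a deleted endpoint. Hence $|F|\le b$ and $|P\setminus Q|\le a+b\le k$. Also,
$$|M|\ge\nu(P^-)-6\cdot2^i-b\ge\nu(P)-k.$$
The bound on $q$ follows from its definition. This proves part 1.

Adding $F$ to any $|M|$-matching in $Q$ gives an $|M^-|$-matching in $P^-$. Thus $\mathrm{opt}(P^-,|M^-|)\le\mathrm{opt}(Q,|M|)+w(F)$, which is part 2.

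Finally, take an optimal $q$-matching in $P$ and remove its edges that touch $P\setminus P^-$. What remains is a matching in $P^-$ of no greater cost. Its size is at least
$$q-a\ge\nu(P^-)-b-3(2^i-1)-a\ge\nu(P^-)-3(2^{i+1}-1),$$
and hence at least $|M^-|$. This proves part 3. □

We now prove Lemma 4. Recall that $|R|\le|S|$, and write $B(v,x)=\{u\in P:d(u,v)\le x\}$.

Put $p=1-\gamma$, and let $N$ be a $q$-matching in $P$ that minimizes $\sum_{(r,s)\in N}d(r,s)^p$. This matching is used only in the analysis. For a vector with at most $n$ entries, $\|x\|_1\le\|x\|_p\le n^{1/p-1}\|x\|_1$. Since $n^{1/p-1}\le n^{2\gamma}\le2^\eta\le1+\eta$, we have
$$w(N)\le(1+\eta)\,\mathrm{opt}(P,q)\le\mathrm{opt}(P,q)+\eta\omega\le2\omega.\tag{5}$$

An edge of $N$ is *short* if its length is at most $\ell_0$. It has *scale* $j\ge1$ if its length lies in $(\ell_j/2,\ell_j]$. Since $2\omega\le\ell_J<4\omega$, every edge that is not short has a scale $j\le J$, and $\rho_j\le\omega$.

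The components of $M\oplus N$ are alternating paths and cycles. The next lemma uses the concavity of $d^p$.

**Lemma 7.** *If $(r,s)\in N$ has scale $j$ and lies on a path component of $M\oplus N$, then $\mu(B(r,\rho_j))\ge\gamma\rho_j/4$.*

***Proof.*** Rescale all distances so that $\omega=n$. Write $\rho=\rho_j$ and $\ell=d(r,s)$. Then $\ell\ge\rho$. Since $\rho\le n$, we also have $\rho^p\ge\rho n^{-\gamma}\ge\rho/2$. We may assume that $M$ matches every request in $B(r,\rho)$, as otherwise the mass is infinite.

Set $(r_0,s_0)=(r,s)$ and follow the path away from $s_0$. Thus $s_{i+1}$ is the $M$-partner of $r_i$, and $r_{i+1}$ is the $N$-partner of $s_{i+1}$. Stop at the first $h\ge1$ for which either $s_h$ has no $N$-partner or $r_h\notin B(r,\rho)$. Such an $h$ exists because the component is a path.

The requests $r_0,\dots,r_{h-1}$ all lie in the ball. Using $x^p\le x+1$, we get
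$$\sigma:=\sum_{i=0}^{h-1}d(r_i,s_{i+1})^p\le\mu(B(r,\rho)).$$

*Case 1: $s_h$ has no $N$-partner.* In $N$, replace $(r_i,s_i)$ by $(r_i,s_{i+1})$ for every $i<h$. The result is a $q$-matching. The optimality of $N$ gives $\sigma\ge\ell^p\ge\rho/2$.

*Case 2: $x:=d(r_0,r_h)>\rho$.* Let $\sigma'=\sum_{i=1}^hd(r_i,s_i)^p$. In $N$, replace the edges $(r_i,s_i)$ for $0\le i\le h$ by the edges $(r_i,s_{i+1})$ for $i<h$ and the edge $(r_h,s_0)$. The optimality of $N$ gives
$$\ell^p+\sigma'\le\sigma+(x+\ell)^p.$$
The triangle inequality for $d^p$, applied along the path from $r_0$ to $r_h$, gives $x^p\le\sigma+\sigma'$. Adding these inequalities,
$$2\sigma\ge\ell^p+x^p-(x+\ell)^p.$$
The right side is nondecreasing in both $\ell$ and $x$, so it is at least $(2-2^p)\rho^p$. Since $2^p\le1+p$, this is at least $\gamma\rho/2$. □

Call an edge $(r,s)\in N$ of scale $j$ *crowded* if $|B(r,3\ell_j)|\ge\tau_j$, and *uncrowded* otherwise. Short edges belong to neither class.

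**Lemma 8.** *Every uncrowded edge $(r,s)$ on a path component satisfies $d_H(r,s)\le(1+4\eta)\,d(r,s)$.*

***Proof.*** Let $j$ be its scale. By (1), each request in $B(r,\rho_j)$ lies in some cluster $C_j(z)$ that also contains $r$. At most $\beta$ clusters of scale $j$ contain $r$. By Lemma 7, one of them has mass at least $\gamma\rho_j/(4\beta)$, so it has a portal $\pi$. Routing through the hub gives
$$d(r,\pi)\le d_H(r,\pi)\le2L\rho_j=\eta\ell_j.$$

Hence $s\in B(\pi,2\ell_j)\subseteq B(r,3\ell_j)$. The latter ball has fewer than $\tau_j$ points, so $H$ contains the edge $(\pi,s)$. It follows that
$$d_H(r,s)\le d(r,s)+2\eta\ell_j\le(1+4\eta)\,d(r,s).\qquad\square$$

It remains to deal with crowded edges and with cycle components.

**Lemma 9.** *There is a $q$-matching $K$ in $P$ in which every edge is one of the following:*

- *an edge of $M$;*
- *a short edge of $N$;*
- *an uncrowded edge of $N$ on a path component;*
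- *a* bridge *$e$, which has an index $j(e)$ and length at most $13\ell_{j(e)}$.*

*Moreover, the sum $\Gamma$ of $\ell_{j(e)}$ over all bridges satisfies*
$$\Gamma\le3\gamma\omega,\qquad w(K)\le w(N)+26\Gamma+\mathrm{ex}(M,Q).$$

***Proof.*** *Active paths.* Call a path component *active* if it has an endpoint in $R$ or in $P\setminus Q$. An endpoint in $R$ is missed by $M$ or by $N$, and each of these matchings misses at most $k$ requests. So there are at most $3k$ active paths.

Every other component is a cycle or a path with both ends in $S\cap Q$. Such an *inactive* component has equally many edges of $M$ and of $N$. All its vertices lie in $Q$, because its vertices of degree two are covered by $M$.

*Colors.* For each scale $j$, consider the requests of the crowded edges of that scale. Choose a maximal subset of them with pairwise distances greater than $6\ell_j$, and call its members centers. The balls of radius $3\ell_j$ around the centers are disjoint, so there are at most $n/\tau_j$ centers.

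Color each crowded edge by its scale and by a center of that scale within distance $6\ell_j$ of its request. If $(r,s)$ and $(r',s')$ have the same color, then
$$d(r,s')\le13\ell_j,\qquad d(r',s)\le13\ell_j.\tag{6}$$

*Shortcutting.* On an active path, list the $N$-edges in order as $(r_1,s_1),(r_2,s_2),\dots$, so that $M$ joins $s_c$ to $r_{c+1}$. Scan this list. On reaching a crowded edge $(r_a,s_a)$, let $(r_b,s_b)$ be the last edge of the same color on the path.

If $b=a$, declare the edge a bridge. If $b>a$, replace the two edges by $(r_a,s_b)$ and $(r_b,s_a)$. Declare $(r_a,s_b)$ a bridge, and call the vertex set $\{s_a,r_{a+1},\dots,s_{b-1},r_b\}$ a *loop*. In both cases, the index of the bridge is the scale of the color, and the scan resumes at position $b+1$.

Doing this on all active paths turns $N$ into a $q$-matching $N'$. By (6), the bridges have the stated lengths, and $w(N')\le w(N)+26\Gamma$. Each color produces at most one bridge per path, so
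$$\Gamma\le3k\sum_{j=1}^J\frac{n}{\tau_j}\,\ell_j=3k\sum_{j=1}^J\frac{\gamma\omega}{kJ}=3\gamma\omega.$$

*Restoring the old matching.* The loops are pairwise disjoint. Each is perfectly matched by $M$ and by $N'$, and in particular lies in $Q$.

Let $Z\subseteq Q$ be the union of all loops and of the vertex sets of all inactive components. No edge of $M$ or $N'$ leaves $Z$, and the restrictions $M[Z]$ and $N'[Z]$ have the same size. Hence $(M\setminus M[Z])\cup N'[Z]$ is an $|M|$-matching in $Q$. By the definition of excess,
$$w(M[Z])\le w(N'[Z])+\mathrm{ex}(M,Q).$$

Set $K=(N'\setminus N'[Z])\cup M[Z]$. This is a $q$-matching of cost at most $w(N')+\mathrm{ex}(M,Q)$. An edge of $K\setminus M$ is either a bridge or an edge that the scan examined and left unchanged. An edge of the latter kind is short or uncrowded. □

***Proof of Lemma 4.*** Take $K$ from Lemma 9. We bound $w_H(K)-w(K)$ by the type of edge.

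- Edges of $M$ belong to $H$ and contribute nothing.
- Short edges contribute at most $n\cdot2L\ell_0=\eta\omega$.
- Uncrowded edges contribute at most $4\eta\,w(N)\le8\eta\omega$, by Lemma 8 and (5).
- Bridges contribute at most $2L\cdot13\Gamma\le39\eta\omega$.

Since $L\ge3$, we also have $26\Gamma\le13\eta\omega$. Combining these bounds with Lemma 9 and (5),
$$\mathrm{opt}_H(q)\le w_H(K)\le\mathrm{opt}(P,q)+\mathrm{ex}(M,Q)+(1+13+1+8+39)\,\eta\omega.\qquad\square$$

### A.3 Update Time Analysis

***Proof of Lemma 6.*** The hub graph and $M$ together have at most $n(\beta+1)$ edges. Fix a scale $j$. Each request lies in at most $\beta$ clusters of this scale.

At most $k$ requests are unmatched in $M$, so at most $k\beta$ clusters have infinite mass. Their portals contribute at most $nk\beta$ edges.

The matched requests have total mass at most $w(M)+\omega\le2\omega$. The clusters of finite mass therefore have total mass at most $2\beta\omega$. The number of portals they supply is at most
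$$\frac{2\beta\omega}{\gamma\rho_j/(4\beta)}=\frac{8\beta^2n}{\gamma^32^j}.$$
Each of these portals contributes at most $\tau_j=kJ2^j$ edges, for a total of at most $8\beta^2Jnk/\gamma^3$.

Summing over the $J=O(\log n)$ scales gives $\widetilde O(nk\varepsilon^{-3})$ edges. The clusters of one scale and their masses are found in $\widetilde O(n)$ time by scanning the labels. The neighbors of a portal form a prefix of its sorted list at time $t$, and are read in $O(\log n)$ time each. The construction time therefore obeys the same bound. □
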